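# The Optimal Average Cost of Generic Stabilizable Switched Affine Systems With Dwell Time and Limited Information

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines the least average quadratic cost of a noise-free switched affine system under a dwell-time constraint, as a function of the rate at which the switching law is informed about the state. Rate zero covers time-driven switching, and infinite rate covers state feedback. The system is assumed to satisfy a generic Lie rank condition and to have a stabilizable linear part. For every rate, except possibly one threshold value, the optimal cost is expressed through a full-information problem that prices the growth of volumes. Next, with no assumption on the system, the best bound certified by dwell-time Lyapunov–Metzler inequalities, extended to allow repeated modes, is shown to equal the best cost of a stabilizing periodic signal. Finally, we consider generic systems of order at least two that satisfy a mixing condition and have both stable and unstable eigenvalues. For these, the formula becomes an infinite-dimensional linear program, and feedback outperforms time-driven switching for some choice of affine terms and output exactly when a subsystem has positive trace. Two examples are worked out.

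## I. Introduction

A switched affine system is controlled by choosing which of finitely many affine subsystems is active. When commutations must be separated by a dwell time, the state cannot in general be held at the operating point. A design is then judged by the long-run average of a quadratic error.

The switching signal can be time-driven, which requires no sensor, or generated by state feedback. One would like to know how small the cost can be, how much of this performance is owed to measuring the state, and how close guaranteed-cost designs can come to it.

### A. State of the art for switched affine systems

Many designs require a Hurwitz convex combination of the subsystems [2]–[4], while others stabilize a prescribed limit cycle [5]. Building on [6], [7], Russo, Incremona and Colaneri [1] avoid the Hurwitz requirement and bound the average cost through dwell-time Lyapunov–Metzler inequalities. They identify the minimization of this bound as a difficult nonconvex problem, and give no lower bound on the achievable cost. For discrete-time linear systems, the link between such inequalities and periodic stabilizability is established in [8].

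The information needed for control is studied through feedback and invariance entropy [9], [10]. An exact formula is known for hyperbolic control sets [11]. With an input cost included, [12] gives an upper bound in terms of positive Floquet exponents, a lower bound in terms of the divergence, and a formula for hyperbolic linear systems. Rate–cost trade-offs for linear stochastic systems are treated in [13]. For nonlinear ones they are characterized by directed information over a growing horizon [14], which reduces to a problem of fixed size in special cases [15].

### B. Contributions with respect to the state of the art

The main result, Theorem 7, gives the optimal cost $J(R)$ at information rate $R$. It holds for any dwell time, under a generic rank condition and stabilizability of the linear part, and for all rates but at most one. Neither hyperbolicity nor a Hurwitz convex combination is assumed. The lower bound covers randomized laws, and it is approached by causal finite-alphabet feedback or, at rate zero, by periodic signals.

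Theorem 8 identifies the limit of the method of [1]. Even when modes are repeated and the multipliers are optimized, the certified cost cannot be lower than that of the best stabilizing periodic signal, and it approaches that value.

Under the additional hypotheses of Theorem 9, the price of information depends only on the traces of the subsystems. Corollary 10 then gives an exact condition for the mean-square error to vanish with the dwell time. In it, the Hurwitz requirement is replaced by one linear inequality.

The key step inserts a maneuver of fixed length into a long cycle. The maneuver averages two adjacent Floquet exponents and returns the state exactly, so it has no effect on the average cost in the limit. The averaging of exponents is borrowed from work on the lower spectral radius [16], and trace conditions go back to stabilization by vibration and noise [17], [18]. The obstruction to averaging is an elementary version of the flag type of a semigroup [19], and is related to domination [20]. Steering through distant states follows [21], and coding around a periodic orbit follows [9], [10].

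### C. Structure of the paper

Section II states the problem. Section III studies the transition matrices, and Section IV proves the main theorem. Lyapunov–Metzler bounds and limit cases occupy Section V. Examples and conclusions follow in Sections VI and VII.

*Notation:* The transpose of $A$ is $A'$, the standard basis is $e_1,\dots,e_n$, and $1_n$ is the vector of ones. Vector inequalities are componentwise and logarithms are natural. The $k$th leading principal minor is $\Delta_k$, with $\Delta_0=1$. For $U\in\mathbb R^{n\times k}$, $\operatorname{vol}U=\det(U'U)^{1/2}$.

The eigenvalues $\mu_1,\dots,\mu_n$ of a transition matrix $\Phi$ are ordered by decreasing modulus. Its *index* is the number of $j$ with $|\mu_j|>1$, and it is *Schur* if $|\mu_1|<1$. The product of its $k$ largest singular values is $\omega_k(\Phi)$. Recall that $\omega_k$ is submultiplicative and is comparable to the largest modulus of a $k\times k$ minor, and that
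$$|\mu_1\cdots\mu_k|=\lim_{m\to\infty}\omega_k(\Phi^m)^{1/m}\le\omega_k(\Phi).$$

## II. Problem Setup

Consider the system
$$\dot x=A_{\sigma(t)}x+b_{\sigma(t)},\qquad z=Cx,\tag{1}$$
with $x\in\mathbb R^n$, $\sigma(t)\in\Omega=\{1,\dots,M\}$ and dwell time $T>0$. Write $x(t)=\Phi(t)x(0)+\xi(t)$, and let $a=\max_i\|A_i\|$.

A *word* $w$ is a nonempty finite sequence of segments $(i,\tau)$, with mode $i\in\Omega$ and duration $\tau\ge T$. Signals with dwell time $T$ are the infinite concatenations of words. The *length* of $w$ is its total duration, and its state transition map is $g_w(x)=\Phi_wx+\xi_w$. Let $\mathcal S$ be the semigroup of all matrices $\Phi_w$. Reachability always means reachability by a word.

**Assumption 1.** The matrices $A_i$ generate $\mathbb R^{n\times n}$ as a Lie algebra, and the subsystems have no common equilibrium.

**Assumption 2.** For every $u\in\mathbb R^n$, $\inf_{\Phi\in\mathcal S}|\Phi u|=0$.

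For $M\ge2$, Assumption 1 holds outside a proper algebraic subset of the data. Assumption 2 holds whenever the linear part can be stabilized with dwell time $T$, and in particular under the inequalities of [1].

Let $x(0)$ be uniformly distributed on a closed ball $B$. A *law* is a random signal $\sigma$ with dwell time $T$, jointly distributed with $x(0)$. It is *admissible* if $\liminf_{t\to\infty}\mathbb E|x(t)|^2<\infty$. Its *cost* and its *rate* are
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tz'z\,ds,\qquad \limsup_{t\to\infty}\frac1t\,\mathcal I\big(x(0);\sigma|_{[0,t]}\big),$$
where $\mathcal I$ is mutual information. Time-driven laws, deterministic or random, have rate zero. A controller that can receive at most $e^{Rt+o(t)}$ different message sequences by time $t$ has rate at most $R$. For $R\in[0,\infty]$, define
$$J(R)=\sup_B\ \inf\{\text{cost of }\sigma:\ \sigma\text{ admissible, of rate at most }R\},\tag{2}$$
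with $\inf\emptyset=\infty$.

Two problems are considered:

*i) determine $J(R)$ and construct laws that approach it;*

*ii) locate the best Lyapunov–Metzler bound on this curve.*

## III. Dwell-Time Words and the Growth of Volumes

Assumption 1 is in force in this section. Call $w$ *regular* if the differential of $g_w$, with respect to those durations that exceed $T$, is onto the space of affine maps. Let $\mathcal G$ be the set of maps of regular words, and $\mathcal L\subset\mathcal S$ the set of their matrices. A matrix is *simple* if its eigenvalues are positive, distinct and different from one.

**Proposition 1.** *i) Regular words exist, and every concatenation containing one is regular.*

*ii) If $w$ is regular, every affine map near $g_w$ is produced by a regular word with the same modes and nearby durations. In particular, $\mathcal G$ and $\mathcal L$ are open.*

*iii) The matrix of a regular word can be made simple by an arbitrarily small perturbation, a repetition of the word, and a second arbitrarily small perturbation. A given fixed point can be retained.*

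*Proof:* Let $\mathfrak g$ be the Lie algebra generated by the affine fields $(A_i,b_i)$. The subspace $\{b:(0,b)\in\mathfrak g\}$ is invariant under all matrices, so it is $\{0\}$ or $\mathbb R^n$. In the first case, take $(I,u)\in\mathfrak g$. Its brackets with the generators give $b_i=A_iu$, so $-u$ is a common equilibrium, which is excluded. Hence $\mathfrak g$ contains all affine fields.

Under this rank condition, some composition of the flows has a surjective differential with respect to its durations [22]. By analyticity, this holds for a dense set of durations, including some that all exceed $T$. Composition with an invertible affine map preserves surjectivity, which proves i). The implicit function theorem gives ii).

For iii), use ii) to make the eigenvalues distinct, with arguments in $\pi\mathbb Q$. A power of this matrix is diagonalizable with positive eigenvalues, and a second perturbation makes it simple. To retain a fixed point $y$, use maps of the form $x\mapsto y+\Phi(x-y)$. ∎

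Call $k\in\{1,\dots,n\}$ *rigid* if there are $U,V\in\mathbb R^{n\times k}$ such that
$$\det(V'\Phi U)\ne0\quad\text{for all }\Phi\in\mathcal S.\tag{3}$$
The set $\mathcal K$ of rigid dimensions contains $n$, and depends only on $T$ and the $A_i$. The mixing condition mentioned in the abstract is $\mathcal K=\{n\}$.

**Proposition 2.** *i) If $k\in\mathcal K$, there are $U_k,V_k\in\mathbb R^{n\times k}$ and $\alpha>0$ such that*
$$\operatorname{vol}(\Phi U_k)\ge|\det(V_k'\Phi U_k)|\ge\alpha\,\omega_k(\Phi)\quad\text{for all }\Phi\in\mathcal S.\tag{4}$$

*ii) If $k\notin\mathcal K$, then in any basis there is $\Psi\in\mathcal L$ with $\Delta_k(\Psi)=0$ and $\Delta_j(\Psi)\ne0$ for all $j\ne k$.*

*Proof:* i) Take $U,V$ as in (3) and $\Psi\in\mathcal L$. Set $U_k=\Psi U$ and $V_k=\Psi'V$. Since $\mathcal L$ is open, there is a cube centered at $(U_k,V_k)$ on which no polynomial
$$f_\Phi(\hat U,\hat V)=\det(\hat V'\Phi\hat U),\qquad\Phi\in\mathcal S,$$
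vanishes. Each $f_\Phi$ is affine in each entry separately, so its value at the center equals its mean over the cube. Its sign is constant, so $|f_\Phi(U_k,V_k)|$ is the mean of $|f_\Phi|$.

By the Cauchy–Binet formula, the coefficients of $f_\Phi$ are, up to sign, the $k\times k$ minors of $\Phi$. Equivalence of norms on polynomials of bounded degree gives the second inequality in (4). Rescale so that $\operatorname{vol}V_k=1$. The first inequality then follows from Cauchy–Binet and Cauchy–Schwarz.

ii) Let $E=[e_1\ \cdots\ e_k]$ and $\Psi_0\in\mathcal L$. Condition (3) fails for $U=\Psi_0E$ and $V=E$, so $\mathcal L$ meets $\{\Delta_k=0\}$. Parametrize this set by writing the leading $k\times k$ block as a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix, leaving the other entries free.

The product $\prod_{j\ne k}\Delta_j$ is a nonzero polynomial in these parameters, as the permutation matrix exchanging $k$ and $k+1$ shows. It therefore cannot vanish on the whole preimage of $\mathcal L$, which is open and nonempty. ∎

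*Remark III.1 (A spectral test):* Suppose that, for some $\Phi\in\mathcal S$, $\mu_k$ and $\mu_{k+1}$ are a conjugate pair with argument outside $\pi\mathbb Q$, and no other eigenvalue has their modulus. Then, for any $U,V$,
$$\det(V'\Phi^mU)=|\mu_1\cdots\mu_k|^m\big(r\cos(m\varphi+\psi)+o(1)\big)$$
with $\varphi\notin\pi\mathbb Q$. This is incompatible with (4), so $k\notin\mathcal K$. For instance, a planar system with one focus has $\mathcal K=\{2\}$ for every dwell time. ▽

For nonzero vectors, write $u\to\hat u$ if $\Psi u\in\operatorname{span}\hat u$ for some $\Psi\in\mathcal L$. This relation is transitive.

**Proposition 3.** *If $e$ is the dominant eigenvector of a simple $D\in\mathcal L$, then $u\to e$ for all $u\ne0$. If $\mathcal K=\{n\}$, then $u\to\hat u$ for all nonzero $u,\hat u$.*

*Proof:* Choose a basis in which $D=\operatorname{diag}(\mu_1,\dots,\mu_n)$. If the first nonzero coordinate of $u$ is the $j$th, the direction of $D^mu$ tends to $\pm e_j$. Perturbing the last factor gives $u\to e_j$. By openness, $\mathcal L$ can map any $u\ne0$ to a vector with nonzero first coordinate. This proves the first claim.

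Now let $\mathcal K=\{n\}$. The set $Q=\{u\ne0:e_1\to u\}$ is open and invariant under $\mathcal L$. Suppose it contains all nonzero vectors of $\operatorname{span}(e_1,\dots,e_j)$, where $j<n$. This holds for $j=1$.

Proposition 2 ii) gives $\Psi\in\mathcal L$ and a nonzero $u$ in this span such that the first $j$ coordinates of $\Psi u$ vanish. The next coordinate does not vanish, because $\Delta_{j+1}(\Psi)\ne0$. Hence $e_{j+1}\in Q$. If the last nonzero coordinate of $\hat u$ is the $(j+1)$th, the direction of $D^{-m}\hat u$ tends to $\pm e_{j+1}$, so $\hat u\in Q$. Induction completes the proof. ∎

## IV. Optimal Cost for Switched Affine Systems

Both assumptions are in force in this section.

### A. Reachable cycles

Let $\mathcal O$ be the set of states reachable from every state. A *cycle* is a pair $\gamma=(w,y)$ with $y\in\mathcal O$ and $g_w(y)=y$. It is *simple* if $w$ is regular and $\Phi_w$ is simple. Its index is that of $\Phi_w$.

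**Proposition 4.** *i) The set $\mathcal O$ is nonempty, open and invariant under words. For every $k\in\{1,\dots,n\}$, there is a simple cycle of index different from $k$.*

*ii) Suppose that $n\ge2$, $\mathcal K=\{n\}$, and some $\Phi\in\mathcal S$ has $|\mu_1|>1$. Then $\mathcal O=\mathbb R^n$, and every $x$ can be steered to the origin in time $O(\log(2+|x|))$.*

*Proof:* Invariance is immediate. Each $y\in\mathcal O$ is reached from each state by a regular word, because one may apply a regular word first. Small translations of a regular map fixing $y$ then show that $\mathcal O$ is open.

We use two consequences of Proposition 1 ii).

(a) If $g\in\mathcal G$, $g(y)=y$ and $g^m(x)\to y$, then $y$ is reachable from $x$. It suffices to translate the last factor slightly.

(b) Fix a compact set $\mathcal G_0\subset\mathcal G$ and a vector $\eta$. For all sufficiently large $|x|$ and every map $(\Psi,\xi)\in\mathcal G_0$, the state $\Psi x+\eta$ is reachable from $x$ in bounded time. It suffices to add the small matrix $(\eta-\xi)x'/|x|^2$ to $\Psi$.

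*Step 1: Proof of i) when $\mathcal S$ contains a Schur matrix.* Many repetitions of its word, followed by a regular word, give a regular word with a Schur matrix. Its fixed point lies in $\mathcal O$ by (a). Proposition 1 iii) yields a simple cycle of index zero.

*Step 2: An expanding direction.* In the remaining cases, $\mathcal L$ contains a simple $D$ with $\mu_1>1$. This is clear if no matrix is Schur. Under the hypotheses of ii), $\operatorname{tr}(\Phi^m\Psi)$ is unbounded for some $\Psi\in\mathcal L$, because $\mathcal L$ spans $\mathbb R^{n\times n}$. Thus some $\Phi^m\Psi$ has spectral radius above one, and it can be made simple.

Let $e$ be a unit dominant eigenvector of $D$. By Proposition 3, openness and compactness of the sphere, there is a compact $\mathcal G_0\subset\mathcal G$ whose matrices can send any vector into $\operatorname{span}e$.

The set $\Gamma=\{\alpha>0:\Psi e=\alpha e\text{ for some }\Psi\in\mathcal L\}$ is an open multiplicative semigroup containing $\mu_1$. It also contains some $\alpha<1$: shrink $e$ by Assumption 2, return to its span using $\mathcal G_0$, and square the resulting matrix. Perturbing $\alpha$ so that $\log\alpha/\log\mu_1$ is rational gives $1\in\Gamma$. Hence $\Gamma=(0,\infty)$.

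The states reachable from a given $x$ include an open set, and thus a segment parallel to $e$. Iterating a map with matrix $D$ shows that they form an unbounded set. Similarly, the states from which a given $y$ is reachable form an unbounded set: take preimages under a map whose matrix halves $e$.

*Step 3: Proof of i) when no matrix is Schur.* Take $g\in\mathcal G$ whose matrix fixes $e$. After a perturbation, the matrix induced on $\mathbb R^n/\operatorname{span}e$ has no eigenvalue of modulus one. Then $g$ preserves a line $\ell=\bar y+\operatorname{span}e$, and acts on it as a translation by $\beta e$. We may assume $\beta\ne0$.

For small $\delta\ne0$, the map
$$g_\delta(x)=g(x)+\delta ee'(x-\bar y)$$
belongs to $\mathcal G$. It has eigenvalue $1+\delta$ along $\ell$ and fixed point $y_\delta=\bar y-(\beta/\delta)e$. Its index changes by one with the sign of $\delta$.

From any state we can move far away and then reach $\ell$ by (b). Thus (a) gives $y_\delta\in\mathcal O$ for small $\delta<0$. Fix such a $\delta$. The matrix of $g_\delta$ is not Schur, so it has a nonzero vector $u$ in its unstable subspace. Being open and invariant, $\mathcal O$ contains the line $y_\delta+\operatorname{span}u$.

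Choose $\Psi\in\mathcal L$ with $\Psi u\in\operatorname{span}e$, and apply (b) on this line with $\eta=\bar y-\Psi y_\delta$. It follows that $\mathcal O$ contains all sufficiently distant points of $\ell$. It therefore contains the fixed points for small positive $\delta$ as well. Proposition 1 iii) gives simple cycles of two different indices.

*Step 4: Proof of ii).* By Proposition 3 and Step 2, the open sets $\mathcal Le$ and $-\mathcal Le$ cover the connected set $\mathbb R^n\setminus\{0\}$. They must intersect. Sending a common vector back to $\operatorname{span}e$ shows that some matrix in $\mathcal L$ multiplies $e$ by a negative number. Hence $\mathcal L$ is transitive on nonzero vectors.

By compactness and (b), there is $r$ such that $x$ can be steered to $\hat x$ in bounded time whenever $|x|\ge r$ and $\frac12\le|\hat x|/|x|\le2$. Any two states of norm at least $r$ are therefore connected, in time logarithmic in the ratio of their norms. The two unboundedness statements of Step 2 give $\mathcal O=\mathbb R^n$. On the ball of radius $r$, the time to reach the origin is bounded by compactness. ∎

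For a cycle of length $L$, define
$$c(\gamma)=\frac1L\int_0^Lz'z\,dt,\qquad v_k(\gamma)=\frac1L\log|\mu_1\cdots\mu_k|,\tag{5}$$
and put $v_0=0$. Thus $v_k$ is the sum of the $k$ largest Floquet exponents, and $|v_k|\le na$. Let $\mathcal C\subset\mathbb R^{1+n}$ be the closure of
$$\{(c,v):\ c\ge c(\gamma),\ v\ge v(\gamma)\text{ for some cycle }\gamma\}.$$

**Proposition 5.** *For compact sets $Y\subset\mathcal O$ and $X\subset\mathbb R^n$, there is $\kappa>0$ with the following property. Every trajectory with $x(0)\in Y$ and $x(t)\in X$ extends to a cycle with a regular word of length $L\in[t,t+\kappa]$, such that*
$$Lc(\gamma)\le\int_0^tz'z\,ds+\kappa,\qquad Lv_k(\gamma)\le\log\omega_k(\Phi(t))+\kappa.\tag{6}$$
*Moreover, $\mathcal C$ is convex, and is unchanged if only simple cycles are used in its definition.*

*Proof:* Prolong the last segment by $T$, and return to $x(0)$ by a regular word. By Proposition 1 ii), nearby pairs of endpoints are joined by words of nearly the same length. Compactness bounds the added length, and hence the added cost and transition matrix. This gives (6).

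Given two cycles and $\alpha\in[0,1]$, repeat the first for about $\alpha t$ time units. Move to the second by a fixed word, and repeat it for about $(1-\alpha)t$ time units. Apply (6) and let $t\to\infty$. The resulting cycles have regular words, and their values of $(c,v)$ are asymptotically at most the corresponding convex combination. The operations of Proposition 1 iii) make them simple with an arbitrarily small change of $(c,v)$. ∎

### B. Averaging Floquet exponents at no cost

Let $v^{\mathcal K}$ be the sequence that agrees with $v$ on $\mathcal K\cup\{0\}$ and is affine between consecutive elements of this set.

**Proposition 6.** *If $(c,v)\in\mathcal C$, then $(c,v^{\mathcal K})\in\mathcal C$.*

*Proof: Step 1: A maneuver that returns the state.* Let $k\notin\mathcal K$ and $y\in\mathcal O$, and let $U,V\in\mathbb R^{n\times k}$ have rank $k$. We construct a word $s$ with
$$g_s(y)=y,\qquad\det(V'\Phi_sU)=0.\tag{7}$$

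Take a simple cycle of index $d\ne k$. Choose affine coordinates in which its map is $x\mapsto Dx$, with $D=\operatorname{diag}(\mu_1,\dots,\mu_n)$. Let regular words $w_1$ and $w_2$ steer $y$ to $0$ and $0$ to $y$. Perturb their matrices, keeping these endpoints, so that the top $k\times k$ blocks of $\hat U=\Phi_{w_1}U$ and $\hat V=\Phi_{w_2}'V$ are invertible.

Take a map $(\Psi,\xi)\in\mathcal G$ with $\Psi$ as in Proposition 2 ii), and set $\Psi_\tau=\Psi+\tau e_ke_k'$. On a small interval $|\tau|\le\tau_0$,
$$(\Psi_\tau,\xi)\in\mathcal G,\qquad\Delta_d(\Psi_\tau)\ne0,\qquad\Delta_k(\Psi_\tau)=\tau\Delta_{k-1}(\Psi).$$
There is a unique $p_\tau\in\operatorname{span}(e_1,\dots,e_d)$ such that the first $d$ coordinates of $q_\tau=\Psi_\tau p_\tau+\xi$ vanish. Both $D^{-m}p_\tau$ and $D^mq_\tau$ tend to zero uniformly in $\tau$. For large $m$, the five maps
$$Dx+D^{-m}p_\tau,\qquad D^mx,\qquad\Psi_\tau x+\xi,\qquad D^mx,\qquad D(x-D^mq_\tau)$$
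therefore belong to $\mathcal G$. Applied in this order, they send $0$ to $0$, with matrix $D^{m+1}\Psi_\tau D^{m+1}$.

By Cauchy–Binet,
$$\frac{\det(\hat V'D^{m+1}\Psi_\tau D^{m+1}\hat U)}{(\mu_1\cdots\mu_k)^{2m+2}}$$
converges to a nonzero constant times $\tau$. For large $m$ it has opposite signs at $\pm\tau_0$, so it vanishes at some $\tau$. Placing the corresponding word between $w_1$ and $w_2$ gives (7).

*Step 2: Averaging two exponents.* Now let $\gamma=(w,y)$ be any simple cycle, of length $L$. Use a basis in which $\Phi_w=\operatorname{diag}(\mu_1,\dots,\mu_n)$. Step 1 gives a word $s$ that fixes $y$ and has $\Delta_k(\Phi_s)=0$. The average cost of the cycle $w^msw^m$ tends to $c(\gamma)$, and
$$\omega_j(\Phi_w^m\Phi_s\Phi_w^m)=O\big(e^{2mLv_j(\gamma)}\big)\quad\text{for every }j.$$

The $k\times k$ minor of this product with rows $I$ and columns $I'$ equals the same minor of $\Phi_s$ times $\prod_{i\in I}\mu_i^m\prod_{i\in I'}\mu_i^m$. The leading minor vanishes. In every other minor, this factor is at most
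$$(\mu_1\cdots\mu_k)^m(\mu_1\cdots\mu_{k-1}\mu_{k+1})^m=e^{mL(v_{k-1}(\gamma)+v_{k+1}(\gamma))}.$$
Thus the replacement
$$v_k\ \mapsto\ \tfrac12(v_{k-1}+v_{k+1}),\tag{8}$$
with all other coordinates unchanged, sends $(c(\gamma),v(\gamma))$ into $\mathcal C$. This replacement is continuous and monotone, so it maps $\mathcal C$ into itself by Proposition 5.

*Step 3: Conclusion.* Minimize $\sum_k\hat v_k$ subject to $(c,\hat v)\in\mathcal C$ and $\hat v_k\le v_k$ for $k\in\mathcal K$. The feasible set is nonempty, closed and bounded below, so a minimizer exists. By (8), it satisfies $2\hat v_k\le\hat v_{k-1}+\hat v_{k+1}$ for $k\notin\mathcal K$. It is therefore convex between consecutive elements of $\mathcal K\cup\{0\}$, which gives $\hat v\le v^{\mathcal K}$. ∎

### C. The rate–cost formula

For $\theta\in\mathbb R^n_{\ge0}$, define
$$\rho(\theta)=\sup_{x(0),U_1,\dots,U_n}\ \inf_\sigma\ \limsup_{t\to\infty}\frac1t\Big[\int_0^tz'z\,ds+\sum_{k=1}^n\theta_k\log\operatorname{vol}(\Phi(t)U_k)\Big].\tag{9}$$
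Here $U_k\in\mathbb R^{n\times k}$ has rank $k$, and $\sigma$ ranges over the signals with dwell time $T$ that keep $x$ bounded. There is no information constraint in (9). Let $R_0=\inf_\gamma\max_{1\le k\le n}v_k(\gamma)$.

**Theorem 7.** *Under Assumptions 1 and 2, $J(\infty)=\rho(0)$. For every $R\in[0,\infty)$ different from $R_0$,*
$$\boxed{\,J(R)=\sup_{\theta\ge0}\Big\{\rho(\theta)-R\sum_{k=1}^n\theta_k\Big\}\,}\tag{10}$$
*and one may set $\theta_k=0$ for $k\notin\mathcal K$. The value is infinite for $R<R_0$ and finite for $R>R_0$. At $R=R_0\ge0$, the right side is a lower bound. Furthermore:*

*i) If $R>\max(R_0,0)$, then on every ball a causal finite-alphabet feedback of rate at most $R$ keeps the state bounded and achieves a cost at most $J(R)+\delta$ from every initial state. Here $\delta>0$ is arbitrary.*

*ii) One has $R_0<0$ if and only if $\mathcal S$ contains a Schur matrix. In that case, $J(0)$ is the infimum of the costs of globally exponentially stable limit cycles generated by periodic signals.*

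*Proof:* Set $F(R)=\inf\{c:(c,R1_n)\in\mathcal C\}$. This function is convex and nonincreasing. It is infinite below $R_0$, and finite and continuous above $R_0$. For $R\ge na$ it equals $F(\infty):=\inf_\gamma c(\gamma)$.

*Step 1: $J\ge F$.* Take a closed ball $B\subset\mathcal O$ and an admissible law with rate at most $R$ and finite cost $c$. Choose $t_m\to\infty$ with $\mathbb E|x(t_m)|^2\le\kappa_1$. The pair $(\Phi,\xi)=(\Phi(t),\xi(t))$ is determined by $\sigma|_{[0,t]}$, and the function
$$q(x)=\pi^{-n/2}\det(I+\Phi'\Phi)^{1/2}\exp\big(-|x|^2-|\Phi x+\xi|^2\big)$$
has integral at most one. Nonnegativity of relative entropy gives
$$\mathcal I\big(x(0);\sigma|_{[0,t]}\big)\ge\mathbb E\log q(x(0))+\log|B|,$$
where $|B|$ is Lebesgue measure.

Let $H(t)=\max\{0,\max_k\log\omega_k(\Phi(t))\}$. Then $H(t)\le\frac12\log\det(I+\Phi'\Phi)$ and $H(t)\le nat$. Consequently,
$$\limsup_m\ \mathbb EH(t_m)/t_m\le\bar R:=\min(R,na).$$

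Fix $\eta\in(0,1)$. The event $|x(t_m)|^2\le\kappa_1/\eta$ has probability at least $1-\eta$. On this event, (6) gives
$$\frac1{t_m}\Big(\int_0^{t_m}z'z\,ds+\kappa,\ (H(t_m)+\kappa)1_n\Big)\in\mathcal C,$$
with $\kappa$ independent of $m$. The conditional mean of this vector lies in the closed convex set $\mathcal C$. All entries are nonnegative, so that mean is at most the unconditional mean divided by $1-\eta$. Letting $m\to\infty$ and then $\eta\to0$ gives $(c,\bar R1_n)\in\mathcal C$. Hence $c\ge F(R)$.

*Step 2: $J(R)\le F(R)$ for $R>R_0$.* Fix $\delta>0$. By continuity of $F$ and Proposition 5, there is a simple cycle $\gamma=(w,y)$, of length $L$, with
$$c(\gamma)<F(R)+\delta,\qquad\max_{1\le k\le n}v_k(\gamma)<R.$$
If $R=0$, then $\Phi_w$ is Schur. Repeating $w$ makes every trajectory converge exponentially to this cycle, and uses no information.

Let $R>0$, and use eigenvector coordinates centered at $y$. Choose $m$ so large that $N=\prod_j\lceil\mu_j^m\rceil<e^{mLR}$. Divide the $j$th side of the cube $Q=[-r,r]^n$ into $\lceil\mu_j^m\rceil$ equal parts. The map $x\mapsto\Phi_w^m(x-p)$ sends the cell with center $p$ into $Q$. For small $r$, each of these $N$ maps is produced by a word whose durations are close to those of $w^m$.

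The law works as follows. At the end of each word, the sensor reports the cell containing the state, and the controller applies the word of that cell. For small $r$, every such stage has average cost below $F(R)+\delta$ and length at least some $L_*>(\log N)/R$.

To start, finitely many words, say $N_0$, suffice to steer all states of $B$ into $Q$, because $y\in\mathcal O$ and $B$ is compact. At most $N_0N^{1+t/L_*}$ signals occur on $[0,t]$, so the rate is below $R$. Taking $R$ large also gives $J(\infty)\le F(\infty)$.

*Step 3: Duality.* Let $\hat\rho(\theta)=\inf_{(c,v)\in\mathcal C}(c+\theta'v)$. Any cycle can be reached and then repeated, and $\operatorname{vol}(\Phi U_k)\le\omega_k(\Phi)\operatorname{vol}U_k$. Hence $\rho\le\hat\rho$, and the right side of (10) is at most $F(R)$.

Suppose $\theta$ is supported on $\mathcal K$. In (9), choose $x(0)\in\mathcal O$ and, for $k\in\mathcal K$, the matrices $U_k$ of (4). Given a bounded trajectory, apply (4) and (6) at times $t\to\infty$ for which $\sigma|_{[0,t]}$ is a word. This shows that the upper limit in (9) is at least $\hat\rho(\theta)$. Therefore
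$$\rho(\theta)=\inf_\gamma\big(c(\gamma)+\theta'v(\gamma)\big)\quad\text{if $\theta$ is supported on }\mathcal K.\tag{11}$$
In particular, $\rho(0)=F(\infty)$.

Let $d$ be the supremum in (10) over these $\theta$. It remains to show $F(R)\le d$ when $d<\infty$. Let $\mathcal W$ be the projection of $\mathcal C$ onto the coordinates $c$ and $v_k$, $k\in\mathcal K$. It coincides with the slice of $\mathcal C$ on which the other coordinates equal $na$, so it is closed and convex.

Suppose $(d,R,\dots,R)\notin\mathcal W$. Then a functional $\theta_0c+\theta'v$ strictly separates this point from $\mathcal W$. Its coefficients are nonnegative, since $\mathcal W$ is closed under increasing coordinates. As $c\ge0$ on $\mathcal W$, we may increase $\theta_0$ slightly and normalize it to one. Then (11) gives $\rho(\theta)>d+R\sum_k\theta_k$, a contradiction.

Hence there is $(d,v)\in\mathcal C$ with $v_k=R$ for $k\in\mathcal K$. Since $R\ge0$, we have $v^{\mathcal K}\le R1_n$. Proposition 6 gives $F(R)\le d$.

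Finally, $R_0<0$ means that some cycle has a Schur matrix. By Step 1 of Proposition 4, this holds exactly when $\mathcal S$ contains one. Every periodic signal with a Schur matrix is an admissible law of rate zero, which together with Step 2 proves ii). ∎

*Remark IV.1 (Interpretation of the formula):* Let $P_k(t)$ be the orthogonal projector onto the range of $\Phi(t)U_k$. The derivative of $\log\operatorname{vol}(\Phi(t)U_k)$ is $\operatorname{tr}(A_\sigma P_k)$. Thus (9) is an ordinary average-cost problem with state $(x,P_1,\dots,P_n)$ and running cost $z'z+\sum_k\theta_k\operatorname{tr}(A_\sigma P_k)$. ▽

## V. Lyapunov–Metzler Bounds and Limit Cases

### A. The best guaranteed cost

Consider nodes $j=1,\dots,N$, each carrying a mode $i(j)$ and a holding time $T_j\ge T$. Set
$$\tilde x=\begin{bmatrix}x\\1\end{bmatrix},\quad\tilde A_j=\begin{bmatrix}A_{i(j)}&b_{i(j)}\\0&0\end{bmatrix},\quad\tilde C=[C\ \ 0],\quad\tilde I=e_{n+1}e_{n+1}'.$$
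For symmetric $X_j>0$ and rates $\pi_{jl}\ge0$, $l\ne j$, consider the inequalities
$$\tilde A_j'X_j+X_j\tilde A_j+\sum_{l\ne j}\pi_{jl}(Y_l-X_j)+\tilde C'\tilde C<\varepsilon\tilde I,\tag{12}$$
where
$$Y_j=e^{\tilde A_j'T_j}X_je^{\tilde A_jT_j}+\int_0^{T_j}e^{\tilde A_j's}\tilde C'\tilde Ce^{\tilde A_js}ds-\varepsilon T_j\tilde I.$$
The inequalities of [1, Thm. 3] use one node per mode, $T_j=T$ and block-diagonal $X_j$, and omit the last term of $Y_j$. They imply (12). Let $\varepsilon^\star$ be the infimum of $\varepsilon$ in (12) over all nodes, holding times, rates and matrices.

**Theorem 8.** *For any system (1), the inequalities (12) are feasible for some choice of these data if and only if $\mathcal S$ contains a Schur matrix. In that case, $\varepsilon^\star$ is the infimum of the costs of the limit cycles of words with Schur matrices. If Assumption 1 also holds, then $\varepsilon^\star=J(0)$.*

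*Proof:* Suppose (12) holds. By strictness, it remains true when $\tilde C'\tilde C$ is replaced, also in $Y_j$, by $Q=\tilde C'\tilde C+\delta I$ with small $\delta>0$.

Let a matrix $Z$, whose last row has unit norm, evolve by $\dot Z=\tilde A_jZ$ while node $j$ is active. Then $\operatorname{tr}(Z'\tilde IZ)=1$. After entering node $j$, hold it for $T_j$. Then stay until some $l\ne j$ satisfies $\operatorname{tr}(Z'Y_lZ)\le\operatorname{tr}(Z'X_jZ)$, and enter that node.

The value $\operatorname{tr}(Z'Y_jZ)$ at the start of a hold equals $\operatorname{tr}(Z'X_jZ)$ at its end, plus the integral of $\operatorname{tr}(Z'QZ)-\varepsilon$ over the hold. Afterwards, (12) bounds the derivative of $\operatorname{tr}(Z'X_jZ)$ by $\varepsilon-\operatorname{tr}(Z'QZ)$. The value does not increase at a jump. Summing gives
$$\int_0^t\operatorname{tr}(Z'QZ)\,ds\le\varepsilon t+O(1).\tag{13}$$
For $Z=\tilde x$, this is the feedback guarantee of [1].

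Take instead $Z(0)=\operatorname{diag}(rI,1)$. The resulting signal is time-driven, and
$$Z(t)=\begin{bmatrix}r\Phi(t)&\xi(t)\\0&1\end{bmatrix}.$$
By (13), $\operatorname{tr}(Z'Z)\le2\varepsilon/\delta$ at arbitrarily large times. Waiting at most $T$ longer makes the signal applied so far a word. We obtain arbitrarily long words with $r\|\Phi\|\le\kappa$ and $|\xi|\le\kappa$, where $\kappa$ does not depend on $r$.

For $r\ge2\kappa$, their matrices are Schur and their fixed points satisfy $|y|\le2\kappa$. The corresponding periodic trajectory is $\tilde x(s)=Z(s)[\,y'/r\ \ 1\,]'$. By (13), its average cost is at most $(1+4\kappa^2/r^2)(\varepsilon+o(1))$. Let the length, and then $r$, tend to infinity. The infimum of the periodic costs is at most $\varepsilon$.

Conversely, take a word with a Schur matrix, repeated if necessary so that it has at least two segments. Use its segments as nodes. Let $\tilde x_*$ be its limit cycle, and let $\varepsilon$ be the average of $\tilde x_*'Q\tilde x_*$. Under the periodic signal, define a symmetric matrix $P(t)$ by
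$$\tilde x(t)'P(t)\tilde x(t)=\kappa+\int_t^\infty(\tilde x'Q\tilde x-\tilde x_*'Q\tilde x_*)\,ds-\int_0^t(\tilde x_*'Q\tilde x_*-\varepsilon)\,ds.$$
The right side is a quadratic polynomial in $x(t)$, with periodic coefficients and positive definite quadratic part. Hence $P(t)>0$ for large $\kappa$. Its derivative along solutions is $\varepsilon-\tilde x'Q\tilde x$.

Let $X_j$ be the value of $P$ at the end of segment $j$. With cyclic indices, and $Y_j$ as defined after (12),
$$X_j-Y_{j+1}=\delta\int_0^{T_{j+1}}e^{\tilde A_{j+1}'s}e^{\tilde A_{j+1}s}ds>0.$$
So (12) holds when the rates $\pi_{j,j+1}$ are large and the others vanish. As $\delta\to0$, $\varepsilon$ tends to the cost of the limit cycle.

A Schur matrix in $\mathcal S$ implies Assumption 2, so the last claim follows from Theorem 7 ii). ∎

*Remark V.1 (Certified and actual cost):* The feedback law of [1] may perform better than its bound. Theorem 8 says that the bound itself never certifies an advantage over periodic switching. ▽

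### B. Reduction to the traces

**Theorem 9.** *Let Assumption 1 hold, with $n\ge2$ and $\mathcal K=\{n\}$. Suppose that the eigenvalues of $A_1,\dots,A_M$, taken together, meet both the open left and the open right half-plane. Let $R\in[0,\infty)$.*

*i) If $R<\min_i\operatorname{tr}A_i$, then $J(R)=\infty$. If $R>\min_i\operatorname{tr}A_i$, then $J(R)$ is finite. It equals the supremum of $\beta-\theta R$ over $\beta\in\mathbb R$, $\theta\ge0$ and functions $V:\mathbb R^n\to\mathbb R$ such that*
$$V(x(0))-V(x(\tau))\le\int_0^\tau z'z\,dt+(\theta\operatorname{tr}A_i-\beta)\tau\tag{14}$$
*for every $i\in\Omega$, every $\tau\ge T$ and every solution of subsystem $i$.*

*ii) If $\operatorname{tr}A_i\le0$ for all $i$, then $\varepsilon^\star=J(0)=J(\infty)$. If some trace is positive, there are vectors $b_i$ satisfying Assumption 1 for which, with $C=I$, one has $J(\infty)=0<J(0)\le\varepsilon^\star$.*

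*Proof:* By Proposition 3, every vector can be sent into the stable subspace of a subsystem. Thus Assumption 2 holds, and Proposition 4 ii) gives $\mathcal O=\mathbb R^n$. By Liouville's formula, $v_n(\gamma)$ is the average of $\operatorname{tr}A_\sigma$ over the cycle. Hence $R_0\ge\min_i\operatorname{tr}A_i$.

Suppose $\operatorname{tr}A_i<R$. Subsystem $i$ has a solution that is polynomial in time, obtained from the generalized kernel of its extended matrix. Follow it for time $t$, and return to its initial point in time $O(\log t)$. For large $t$, this cycle has $v_n<R$. Proposition 6 replaces each $v_k$ by $kv_n/n<R$, so $R_0<R$.

Inequality (14) has a solution $V$ exactly when $c(\gamma)+\theta v_n(\gamma)\ge\beta$ for all cycles. Necessity follows by summing over a cycle. For sufficiency, let $V(x)$ be the infimum of the summed right sides of (14) over all words steering $x$ to $0$. This is finite, because a fixed word from $0$ to $x$ closes each such word into a cycle. Concatenation gives (14). Now i) follows from (10) and (11).

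If no trace is positive, Assumption 1 makes one of them negative, so $R_0<0$. All cycles have $v_n\le0$, so the supremum in (10) is attained at $\theta=0$. Together with Theorem 8, this gives the first part of ii).

If, say, $\operatorname{tr}A_1>0$, take $b_1=0$, $b_2\notin A_2\ker A_1$, and $b_i\ne0$ for $i>2$. There is no common equilibrium. Resting at the origin is a cycle, so $J(\infty)=0$.

For $i\ne1$, the quantity $\int_0^T|x|^2dt$ has a positive minimum over the solutions of subsystem $i$. The mean of $|x|^2$ over all segments of these modes is therefore bounded away from zero. Hence (14) holds with $V=0$ and suitably small $\theta,\beta>0$. The lower bound in Theorem 7 gives $J(0)\ge\beta$, and Theorem 8 gives $J(0)\le\varepsilon^\star$. ∎

### C. Vanishing dwell time

For $\lambda$ in the unit simplex $\Lambda$, write $A_\lambda=\sum_i\lambda_iA_i$ and $b_\lambda=\sum_i\lambda_ib_i$. The usual hypothesis, Property 1 of [1], is that $b_\lambda=0$ with $A_\lambda$ Hurwitz. Write $J_T$ to display the dependence on the dwell time.

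**Corollary 10.** *Let the hypotheses of Theorem 9 hold at some dwell time $T_0$, and let $C$ have rank $n$. Let $R\in[0,\infty)$ exceed $\min_i\operatorname{tr}A_i$. Then $J_T(R)\to0$ as $T\to0$ if and only if there is $\lambda\in\Lambda$ with*
$$b_\lambda=0,\qquad\operatorname{tr}A_\lambda\le R.\tag{15}$$

*Proof:* The hypotheses persist for $T\le T_0$. Let $\mathcal W_T$ be the projection of $\mathcal C$ onto $(c,v_n)$. It is convex, it grows as $T$ decreases, and $J_T(R)=\min\{c:(c,R)\in\mathcal W_T\}$.

If $J_T(R)\to0$, there are cycles with $c\to0$ and $v_n\le R+o(1)$. Let $\lambda$ be the fractions of time that such a cycle spends in the modes. Integrating (1) over a period bounds $|b_\lambda|$ by $a$ times the mean of $|x|$, which tends to zero. Any limit point of these fractions satisfies (15).

Conversely, assume (15) and fix $t$. Starting at the origin, run $m$ times through the modes with $\lambda_i>0$, with durations $\lambda_it/m$. By averaging, the trajectory tends to zero uniformly on $[0,t]$ as $m\to\infty$. For each $m$, this signal is a word when $T$ is small.

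Return to the origin by a word of dwell time $T_0$, whose length is bounded independently of $t$. Taking $t$ large, and then $m$ large, shows that for every $\delta>0$ one has $(\delta,R+\delta)\in\mathcal W_T$ for small $T$. Also, $\mathcal W_{T_0}$ contains a point $(c_1,R_1)$ with $R_1<R$. A convex combination of the two points gives $J_T(R)=O(\delta)$. ∎

## VI. Illustrative Examples

We use the standard fact that two $2\times2$ matrices generate $\mathbb R^{2\times2}$ as a Lie algebra if they have no common complex eigenvector and one has nonzero trace.

### A. Unstable subsystems

The first example of [1] has
$$A_1=\begin{bmatrix}-2&0.3\\-2&1\end{bmatrix},\quad A_2=\begin{bmatrix}1&2\\-0.3&-4\end{bmatrix},\quad b_1=-b_2=\begin{bmatrix}1\\-1\end{bmatrix}.$$
Both subsystems are saddles. They share neither an eigenvector nor an equilibrium, so Assumption 1 holds.

For durations $s/\sqrt{1.65}$ and $s/\sqrt{5.65}$, the two-segment word has
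$$\frac{\operatorname{tr}\Phi}{2\sqrt{\det\Phi}}=\cosh^2s-\frac{11.59}{2\sqrt{1.65\cdot5.65}}\sinh^2s.$$
This is about $-0.24$ at $s=1$, and is strictly decreasing in $s$. Remark III.1 therefore applies for some $s$ slightly above one. It gives $\mathcal K=\{2\}$ for all $T\le0.42$, including the value $T=0.1$ used in [1].

The traces are $-1$ and $-3$. By Theorem 9, periodic signals and the bounds (12) both approach the optimal state-feedback cost, for every $C$.

### B. An explicit trade-off

Let $T=1$, $C=I$, and
$$A_1=\begin{bmatrix}3&0\\0&-1\end{bmatrix},\quad A_2=A_3=0,\quad A_4=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},$$
with $b_1=0$, $b_2=-b_3=e_1$ and $b_4=6e_1$. Since $A_4$ is a focus, the hypotheses of Theorem 9 hold. We show that
$$J(R)=\max\Big\{0,\ \frac{2-R}{24}\Big\}.\tag{16}$$

Resting at the origin in mode 1 gives $(c,v_2)=(0,2)$. Alternating modes 2 and 3 between $\pm e_1/2$ gives $(1/12,0)$. Convexity and Proposition 6 yield the upper bound.

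For the lower bound, take $V=0$, $\theta=1/24$ and $\beta=1/12$ in (14). Mode 1 satisfies the inequality because $\theta\operatorname{tr}A_1=\beta$. Modes 2 and 3 satisfy it because their mean of $|x|^2$ is at least $\tau^2/12$.

For mode 4, multiply the differential equation by $t(1-t)$ and integrate by parts on $[0,1]$. This gives
$$1=\frac{|b_4|}6\le\Big(\frac1{\sqrt3}+\frac1{\sqrt{15}}\Big)\Big(\int_0^1|x|^2dt\Big)^{1/2}.$$
The mean of $|x|^2$ over any segment is therefore at least $1/2$, while only $1/6$ is needed. This proves (16).

State feedback has zero cost here, but no solution of (12) certifies less than $1/12$. The optimal cost vanishes from the rate $\operatorname{tr}A_1=2$ on, although the unstable eigenvalue at the operating point is $3$.

## VII. Conclusions

For generic switched affine systems with a stabilizable linear part, the optimal average cost under a dwell-time constraint has been characterized at all information rates but at most one. When the extended Lyapunov–Metzler inequalities are feasible, their best bound is the zero-rate end of this curve. In the setting of Theorem 9, the curve is the value of a linear program, and the signs of the traces decide whether feedback can help.

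These results concern long-run averages without disturbances. The cycles that approach the optimum may be long and sensitive to perturbations, and a small average cost does not imply a small peak error. The trade-off with disturbances, the threshold rate $R_0$, and systems that violate the rank condition are left for further work.
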